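\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\bimn}{\{0,1\}^{m \times n}}

\begin{document}

\title{Robust Sparse Recovery with Binary Matrices\\ Using a Single Weighted Sum of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lotfi and Vidyasagar
that a binary matrix with $d$ ones per column, and with maximum inner product
$\lambda$ between distinct columns, has the robust null space property of every
order $k < d/\lambda$.
The earlier proof analyzes the signs of a null vector and then passes to
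arbitrary vectors by an orthogonal decomposition.
We replace both stages by the triangle inequality for one weighted sum of the
measurements.
This gives the theorem with its original constants, and it gives the best
possible noise coefficient in the underlying componentwise bound when the noise
is measured in the $\ell_1$-norm.
Next we show that a change of weights proves the companion theorem for matrices
of large girth.
Finally, we include self-contained proofs of the associated results on the
number of measurements.
\end{abstract}

\section{Introduction}\label{sec:intro}

The aim of compressed sensing is to reconstruct a vector $x \in \R^n$ with few
significant components from data $y = Ax + \eta$, where $A \in \R^{m \times n}$
has fewer rows than columns and the noise obeys $\nm{\eta} \leq \epsilon$.
The standard decoder is \textit{basis pursuit}, which returns
\begin{equation}\label{eq:bp}
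\hat{x} \in \operatorname*{arg\,min}_z \nm{z}_1
\mbox{ s.t. } \nm{y - Az} \leq \epsilon .
\end{equation}
Its error is controlled whenever $A$ has the robust null space property (RNSP).

Sparse binary matrices are cheap to store and to apply, so one would like an
easily checked condition under which they have this property.
The main theorem of Lotfi and Vidyasagar \cite[Theorem 9]{LV} supplies one.
If each column has $d$ ones and two columns share at most $\lambda$ ones, then
the RNSP holds for all $k < d/\lambda$, with explicit constants and for any norm
on the noise.
To our knowledge, the only proof in the literature is the original one, which
builds on a theorem of Liu and Xia \cite{LX} about null vectors.

The proof given here does not use the null space.
It rests on the following observation.
The inner products of a column with the other columns lie in $[0,\lambda]$.
Because all column sums are equal, subtracting a constant vector from that column
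shifts all of these inner products by the same amount.
Hence they can be moved into $[-\lambda/2,\lambda/2]$, and after this shift the
triangle inequality already gives the full range $k < d/\lambda$.

The paper is arranged as follows.
Section \ref{sec:back} fixes the notation and reviews earlier work.
Section \ref{sec:rnsp} contains our contribution, namely the proof of the main
theorem and its extension to large girth \cite[Theorem 10]{LV}.
Section \ref{sec:lower}, which is independent of it, derives the lower bound and
the girth-six criterion of \cite{LV} by a known counting method.
In Section \ref{sec:disc} we compare the two proofs of the main theorem.

\section{Background}\label{sec:back}

\subsection{Definition of the Robust Null Space Property}

We write $[n]$ for $\{1,\ldots,n\}$, $\one$ for the all-ones vector in $\R^m$,
and $a_j$ for the $j$-th column of $A$.
The vector $h_S$ agrees with $h$ on the set $S$ and is zero elsewhere.

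\begin{definition}
(See \cite[Definition 4.17]{FR}.)
Let $\nm{\cdot}$ be a norm on $\R^m$.
The matrix $A$ has the \textbf{robust null space property} of order $k$, with
constants $\rho < 1$ and $\tau > 0$, if
\[
\nm{h_S}_1 \leq \rho \nm{h_{S^c}}_1 + \tau \nm{Ah}
\]
for all $h \in \R^n$ and all $S \subseteq [n]$ with $|S| \leq k$.
\end{definition}

By \cite[Theorem 4.19]{FR}, this property implies that every solution of
\eqref{eq:bp} satisfies
\[
\nm{\hat{x} - x}_1 \leq 2 \frac{1+\rho}{1-\rho} \min_{|S| \leq k} \nm{x_{S^c}}_1
+ \frac{4\tau}{1-\rho} \epsilon .
\]
This fact is only motivation and is not used below.

A matrix $A \in \bimn$ is identified with the bipartite graph whose left nodes
are its columns, whose right nodes are its rows, and whose edges are its ones.
It is \textbf{left-regular} of degree $d$ if every column has $d \geq 1$ ones.
Its \textbf{girth} is the least length of a cycle.
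We put $\lambda = \max_{i \neq j} \IP{a_i}{a_j}$.
As in \cite{LV}, we divide by $\lambda$, so it is understood that
$\lambda \geq 1$; this is automatic when $m < n$.

\subsection{Null Space Bounds and Dual Certificates: A Review}

It is shown in \cite[Theorem 2]{LX} that every null vector $v$ of a left-regular
matrix satisfies $|v_i| \leq (\lambda/2d) \nm{v}_1$.
The argument uses two sums of rows: the sum of all rows, and the sum of the rows
that meet column $i$.
A stronger bound for large girth is obtained in \cite[Theorem 3]{LX} from the
tree of nodes near column $i$.
In \cite{LV}, both bounds are extended from null vectors to all vectors.
The two row sums and the tree also underlie our choices of weights.

Bounding $h_i$ through a linear functional of $Ah$, or ``dual certificate,'' is a
standard device.
Its general theory is developed by Juditsky and Nemirovski
\cite[Section 4.2]{JN}, who obtain the functional by convex programming.
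The choice $\IP{a_i}{Ah}$ gives the usual coherence argument, as in
\cite[Lemma 2]{NNW}, which in our setting reaches only $k < (1 + d/\lambda)/2$.
Centering is also an established idea.
It is used in \cite{BEZ} to lower the coherence of a nonnegative matrix in the
recovery of nonnegative vectors, and a certificate with a constant component is
used in \cite{FK} for binary signals and biased random matrices.
What we add is an explicit centered certificate from which the theorems of
\cite{LX} and \cite{LV} follow together.

\section{Robust Null Space Property via Weighted Sums}\label{sec:rnsp}

In this section we prove the main theorem, starting with a bound on a single
component.

\begin{lemma}\label{lem:main}
Suppose $A \in \bimn$ is left-regular of degree $d$, and let
$\alpha = 2d/\lambda$. Then
\begin{equation}\label{eq:key}
\alpha |h_i| \leq \nm{h}_1 + \frac{\alpha - 1}{d} \nm{Ah}_1 ,
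\quad \forall i \in [n], \; \forall h \in \R^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $w = (\alpha a_i - \one)/d$.
Since $\alpha \geq 2$, we have $\nm{w}_\infty = (\alpha-1)/d$.
Since $\IP{\one}{a_j} = d$, we have
\[
\IP{w}{a_j} = \frac{2}{\lambda} \IP{a_i}{a_j} - 1 ,
\]
which equals $\alpha - 1$ for $j = i$ and lies in $[-1,1]$ for $j \neq i$.
Therefore
\begin{equation}\label{eq:tri}
(\alpha - 1) |h_i| - \sum_{j \neq i} |h_j|
\leq | \IP{w}{Ah} | \leq \frac{\alpha - 1}{d} \nm{Ah}_1 .
\end{equation}
Adding $\nm{h}_1$ throughout gives \eqref{eq:key}.
\end{proof}

We now state the theorem, with the constants given in \cite{LV}.

\begin{theorem}\label{thm:main}
(See \cite[Theorem 9]{LV}.)
Suppose $A \in \bimn$ is left-regular of degree $d$, with maximum inner product
$\lambda$ between distinct columns and smallest nonzero singular value $\smin$.
Let $\nm{\cdot}$ be any norm on $\R^m$, and let $c$ satisfy
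$\nm{y}_2 \leq c \nm{y}$ for all $y \in \R^m$. Then
\begin{equation}\label{eq:comp}
|h_i| \leq \frac{\nm{h}_1}{\alpha} + \beta \nm{Ah} ,
\quad \forall i \in [n], \; \forall h \in \R^n ,
\end{equation}
where
\begin{equation}\label{eq:ab}
\alpha = \frac{2d}{\lambda} , \qquad
\beta = \left( 1 + \frac{\lambda}{2d} \right) \frac{c \sqrt{n}}{\smin} .
\end{equation}
Moreover, for every positive integer $k < d/\lambda$, the matrix $A$ has the RNSP
of order $k$ with
\begin{equation}\label{eq:rt}
\rho = \frac{\lambda k}{2d - \lambda k} , \qquad
\tau = \frac{2dk}{2d - \lambda k} \beta .
\end{equation}
\end{theorem}

\begin{proof}
Let $r$ be the rank of $A$.
The vector $Ah$ is a combination of $r$ columns, so it has at most $rd$ nonzero
entries.
Also $r \smin^2 \leq \operatorname{tr}(A^\top A) = nd$. Hence
\[
\nm{Ah}_1 \leq \sqrt{rd} \, \nm{Ah}_2 \leq d \, \frac{c \sqrt{n}}{\smin} \nm{Ah} .
\]
Thus \eqref{eq:key} gives \eqref{eq:comp}, even with the smaller constant
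$(1 - 1/\alpha) c \sqrt{n} / \smin$ in place of $\beta$.
Summing \eqref{eq:comp} over a set $S$ with $|S| \leq k$ and using
$\nm{h}_1 = \nm{h_S}_1 + \nm{h_{S^c}}_1$, we get
\begin{equation}\label{eq:sum}
(\alpha - k) \nm{h_S}_1 \leq k \nm{h_{S^c}}_1 + \alpha k \beta \nm{Ah} .
\end{equation}
Division by $\alpha - k$ gives \eqref{eq:rt}, and $\rho < 1$ because
$k < \alpha/2$.
\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item The rank and the singular value serve only to put the constant in the form
\eqref{eq:ab}.
For the $\ell_1$-norm, Lemma \ref{lem:main} is already \eqref{eq:comp} with
$\beta = (\alpha-1)/(\alpha d)$.
Then \eqref{eq:sum} gives the RNSP with the same $\rho$ and with
$\tau < 2k/d < 2$, whatever the values of $m$ and $n$.
\item Equality holds in \eqref{eq:key} when $h$ is the $i$-th unit vector.
So, for this $\alpha$, the coefficient of $\nm{Ah}_1$ cannot be lowered for
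\textit{any} left-regular matrix.
\item Setting $Ah = 0$ in \eqref{eq:key} recovers \cite[Theorem 2]{LX}.
\end{itemize}

When the girth is large, a better value of $\alpha$ is obtained by letting the
weight of a row depend on its distance from column $i$.

\begin{theorem}\label{thm:girth}
(See \cite[Theorem 10]{LV}.\footnote{In the arXiv version of \cite{LV}, the
fraction in $\tau$ is inverted. This is a misprint, as Lemma 2 of that paper
shows, and the inverted value can fail.
For the $9 \times 12$ point-line matrix of the affine plane of order three, with
$k = 2$ and the Euclidean norm, it equals $7/9$.
Taking $h$ to be $1$ and $-1$ on two intersecting lines and zero elsewhere forces
$\tau \geq 1$.})
Suppose $A \in \bimn$ is left-regular of degree $d \geq 2$ and has girth at least
$4t+2$, where $t \geq 1$. Define
\[
\alpha = 2 \sum_{s=0}^{t} (d-1)^s .
\]
Then \eqref{eq:key} holds with this $\alpha$.
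Consequently, with $c$ and $\smin$ as above and any
$\beta \geq (1 - 1/\alpha) c \sqrt{n}/\smin$, the matrix $A$ has the RNSP of
every order $k < \alpha/2$ with
\[
\rho = \frac{k}{\alpha - k} , \qquad \tau = \frac{\alpha k}{\alpha - k} \beta .
\]
\end{theorem}

\begin{proof}
Define $u_t = 1$ and $u_{s-1} = (d-1) u_s + d$ for $s = t, \ldots, 1$.
Then $u_0 \geq \cdots \geq u_t$, and the relation
$u_{s-1} + 1 = (d-1)(u_s + 1) + 2$ shows that $u_0 = \alpha - 1$.
Fix a column $i$.
Let $w$ take the value $(-1)^s u_s / d$ on the rows at distance $2s+1$ from $i$,
for $0 \leq s < t$, and the value $(-1)^t/d$ on all other rows.
Then $\nm{w}_\infty = (\alpha - 1)/d$ and $\IP{w}{a_i} = \alpha - 1$.

Suppose column $j$ is at distance $2s$ from $i$, where $1 \leq s \leq t$.
Exactly one of its rows is at distance $2s-1$, since two such rows would create a
cycle of length at most $4s \leq 4t$.
Its other $d-1$ rows are at distance $2s+1$. So
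\[
| \IP{w}{a_j} | = \frac{u_{s-1} - (d-1) u_s}{d} = 1 .
\]
Every remaining column $j \neq i$ meets only rows of weight $(-1)^t/d$, so again
$|\IP{w}{a_j}| = 1$.
Hence \eqref{eq:tri} holds, and so does \eqref{eq:key}.
The passage from \eqref{eq:key} to \eqref{eq:sum} did not use the value of
$\alpha$, and \eqref{eq:sum} gives the stated constants.
\end{proof}

The weights also give useful constants for Euclidean noise.

\begin{example}
Using $|\IP{w}{Ah}| \leq \nm{w}_2 \nm{Ah}_2$ in the proof of Lemma
\ref{lem:main} gives \eqref{eq:comp} for the Euclidean norm with
\begin{equation}\label{eq:l2}
\beta = \frac{\nm{w}_2}{\alpha} = \frac{\sqrt{d (\alpha-1)^2 + m - d}}{\alpha d} .
\end{equation}
Consider the array code matrix studied in \cite{LV}.
Its columns are the $q^2$ points of the plane over $\mathbb{F}_q$, and its rows
are the $dq$ lines in $d$ parallel classes.
Here $\lambda = 1$.
The matrix $AA^\top$ has diagonal blocks $qI$ and all-ones blocks elsewhere, so
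its eigenvalues are $0$, $q$ and $dq$, and $\smin = \sqrt{q}$.
For the instance $q = 149$, $d = 70$ used in \cite{LV}, formula \eqref{eq:ab}
gives $\beta \approx 12.3$, whereas \eqref{eq:l2} gives $\beta \approx 0.119$.
\end{example}

\section{Girth and the Number of Measurements}\label{sec:lower}

The near-optimality of girth six is deduced in \cite{LV} from two further
theorems, whose proofs quote a bound of Hoory \cite{Hoory}.
For completeness we prove them without quoting that bound.
The counting method is that of \cite{AHL,Hoory} (see also \cite{BR}), and we
claim no novelty for it.
Below, $E$ is the number of edges, and $\bar{d}_L = E/n$ and $\bar{d}_R = E/m$
are the average degrees.

\begin{theorem}\label{thm:lower}
(See \cite[Theorems 11 and 13]{LV}.)
Suppose every node of $A \in \bimn$ has degree at least two, and let $g$ be the
girth.
\begin{enumerate}
\item Suppose $A$ is left-regular of degree $d$ and $m \leq n$.
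If $g = 4t+2$ and $\bar{k} = (d-1)^t$, then
$m \geq \bar{k}^{2/(t+1)} n^{t/(t+1)}$.
If $g = 4t \geq 8$ and $\bar{k} = (d-1)^{t-1}$, then
$m \geq \bar{k}^{(2t-1)/[t(t-1)]} n^{(t-1)/t}$.
\item Suppose $m = lq$ and $n = q^2$ with $4 \leq l \leq q-1$.
If $\bar{d}_L \geq l$ and $\lambda = 1$, then $g = 6$.
\end{enumerate}
\end{theorem}

Only the last term of Hoory's bound is needed.

\begin{lemma}\label{lem:walk}
If every node has degree at least two and $g > 2s$, then
\[
m \geq (\bar{d}_L - 1)^{\lceil s/2 \rceil} (\bar{d}_R - 1)^{\lfloor s/2 \rfloor} .
\]
\end{lemma}

\begin{proof}
For an edge $e$, let $f_p(e)$ count the walks that traverse $e$, take $p$ further
steps without backtracking, and end at a row.
Such a walk traverses $e$ towards its column if $p$ is odd, and towards its row
if $p$ is even.
Clearly $f_0 = 1$.
Also $f_s \leq m$, because two of these walks ending at the same row would create
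a cycle of length at most $2s$.

Let $p \geq 1$, and let $v$ be a column if $p$ is odd and a row if $p$ is even.
For each edge $e$ at $v$, the number $f_p(e)$ is the sum of $f_{p-1}$ over the
other $d_v - 1$ edges at $v$, where $d_v$ is the degree of $v$.
The arithmetic-geometric mean inequality gives
\[
\prod_{e \ni v} f_p(e) \geq (d_v - 1)^{d_v} \prod_{e \ni v} f_{p-1}(e) .
\]
Multiply over all $v$ on that side, whose average degree we call $\bar{d}$.
Since $x \ln (x-1)$ is convex for $x \geq 2$, we get
$\prod_e f_p(e) \geq (\bar{d} - 1)^E \prod_e f_{p-1}(e)$.
Apply this for $p = 1, \ldots, s$ and take $E$-th roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the first part, $\bar{d}_R - 1 \geq (d-1) n/m$ because $m \leq n$.
So Lemma \ref{lem:walk} gives $m \geq (d-1)^s (n/m)^{\lfloor s/2 \rfloor}$ with
$s = g/2 - 1$.
Solving for $m$ with $s = 2t$ and $s = 2t-1$ gives the two bounds.

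In the second part, $\lambda = 1$ rules out $g = 4$, and $\bar{d}_R \geq q$.
If $g > 6$, then Lemma \ref{lem:walk} with $s = 3$ gives
$lq \geq (l-1)^2 (q-1) > 2l(q-1) \geq lq$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

In this paper we have derived the main theorem of \cite{LV} from one weighted sum
of the measurements.
Written out in full, the earlier proof has four steps, the first two from
\cite{LX} and the last two from \cite{LV}.
First, the positive and negative parts of a null vector $v$ are shown to have
equal mass.
Second, the rows through column $i$ are summed and the sum is split by sign, once
for $v_i > 0$ and once for $v_i < 0$.
Third, an arbitrary $h$ is decomposed as $v + u$, with $u$ orthogonal to the null
space, and the quantities $\nm{u}_1$, $\nm{v}_1$ and $|u_i|$ are estimated in
turn.
Fourth, the resulting componentwise bound is summed over $S$.

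We have kept only the fourth step.
The first three are replaced by \eqref{eq:tri}, which applies to all vectors at
once and has no cases, and by a one-line comparison of norms that recovers the
published constant.
Robustness therefore needs no argument of its own, because the noise term is the
right side of the same inequality that yields the sparsity bound.
This is also why the factor $\sqrt{n}/\smin$ can be removed for $\ell_1$ noise.
For large girth, a single recursion for the weights replaces both the four parity
cases in the proof of \cite[Theorem 3]{LX} and the subsequent decomposition.

\end{document}
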